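\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{SMML estimators converge at the optimal rate \\ for every prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strict minimum message length (SMML) estimator is defined by data compression alone, with no loss function and no tuning parameter. This paper proves that it is, in probability and up to a constant factor, as accurate as any estimator which uses half of the sample. The result holds for every prior and sample size, with a constant that does not depend on the dimension. It covers a class of exponential families with continuous sufficient statistics, including the normal family, and all families with bounded likelihood ratios, parametric or not. In particular, SMML estimators attain nonparametric minimax rates adaptively and with no logarithmic loss, although they lack the inflated penalty that existing rate theorems for two-part codes require. Against estimators which use all but $m$ of the $N$ observations the factor becomes $\sqrt{N/m}$, and we show that this is sharp. We also show that the SMML risk can be polynomially larger than the Bayes risk for the full sample.
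\end{abstract}

\section{Introduction}

According to the minimum message length (MML) principle \cite{wb,wallace}, data should be explained by a short message which first asserts a parameter value and then encodes the data with its help. The estimator that minimizes the expected length of this message is called the strict MML (SMML) estimator. For exponential families with continuous sufficient statistics, Dowty \cite{dowty} studied its partition into convex polytopes and obtained inequalities from the fact that no deformation shortens the message. SMML estimators are hard to compute \cite{farr}, but practical MML methods are designed to approximate them. A basic question for the subject is therefore how close they come to the true parameter.

Little is known about this. Barron and Cover \cite{barron} proved convergence rates for two-part codes, but only after multiplying the length of the first part by a constant greater than $1$, or assuming a summability condition with the same effect. Their bound fails for general codes without this change \cite{zhang}; see also \cite[Chapter 15]{grunwald}. For SMML itself, Makalic and Schmidt \cite{makalic} obtained the usual parametric rate under the assumption that the estimate is already that close to the maximum likelihood estimate. There are also inconsistency results, for an improper prior \cite{brand} and for unrestricted discrete problems \cite{hendrey}. Wallace \cite{oracle} argued that an SMML estimate behaves much like a draw from the posterior, which has twice the Bayes risk under squared error. Results of this kind are known for lossy compression of stationary sources \cite{donoho,song}. They concern risks proportional to the dimension, so they give no information about sparse or nonparametric problems.

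This paper shows that if any estimator achieves accuracy $\varepsilon\ge N^{-1/2}$ from $N-m$ observations, then the SMML estimator achieves accuracy of order $\varepsilon\sqrt{N/m}$ from $N$ observations, whatever the prior. Section \ref{S:review} gives the definitions. Section \ref{S:deform} describes the deformation we use and states a lemma on likelihood ratios, which is proved in Appendix \ref{S:proofs}. Section \ref{S:main} proves the main theorem and deduces consistency and optimal rates. Section \ref{S:second} uses a second variation to find the constant for normal priors. Section \ref{S:examples} shows that the factor $\sqrt{N/m}$ cannot be improved and that the analogy with a posterior draw fails in general. Section \ref{S:summary} is a summary.

\section{SMML estimators for independent samples}
\label{S:review}

Let $f(x|\theta)$, for $\theta\in\Theta$, be a jointly measurable family of probability density functions (PDFs) on a standard Borel space $\cX$. We fix $\kappa\ge1$ and consider families of two types.

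\begin{itemize}
\item[(E)] $f(x|\theta)=\exp(x\cdot\theta-\psi(\theta))h(x)$ is a PDF on $\R^d$, the set $\Theta$ is any Borel subset of the natural parameter space, and $\|\theta-\theta'\|$ is the Euclidean distance. For each $\theta\in\Theta$, every $1$-Lipschitz function has variance at most $\kappa$ under $f(\cdot|\theta)$. Also, $\sqrt{f(\cdot|\theta)}$ lies in the Sobolev space $H^1(\R^d)$ and $\int(\partial_e f)^2/f\,dx\le\kappa$ for every unit vector $e$, where $\partial_e$ is the directional derivative in $x$.
\item[(B)] $0<f(x|\theta)\le\kappa f(x|\theta')$ for all $x,\theta,\theta'$. We identify $\theta$ with $\sqrt{f(\cdot|\theta)}$ and assume that $\Theta$ is a Borel subset of $L^2$. So $\|\theta-\theta'\|$ is the Hellinger distance.
\end{itemize}

The normal family $N_d(\theta,I)$, with $\Theta=\R^d$, is of type (E) with $\kappa=1$, by the Gaussian Poincar\'e inequality \cite{blm}. Products of gamma families with a fixed shape greater than $2$ and rates in a compact subset of $(0,\infty)$ are also of type (E), with $\kappa$ independent of $d$. Type (B) is a standard setting for nonparametric density estimation \cite{yang}, and it places no restriction on the size of $\Theta$. In both cases $B(c,\varepsilon)$ denotes the closed ball in $\Theta$ with centre $c$ and radius $\varepsilon$.

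Let $\theta$ have prior $\pi$ and let the sample $X=(X_1,\ldots,X_N)$ have PDF $f_N(x|\theta)=\prod_j f(x_j|\theta)$ given $\theta$. Its marginal PDF is $r(x)=\int f_N(x|\theta)\,\pi(d\theta)$. We write $\E_a$ and $\Var_a$ when the parameter is fixed at $a$.

A \emph{two-part code} consists of countably many assertions $a_i\in\Theta$, coding probabilities $q_i>0$ with $\sum_i q_i\le1$, and a measurable partition of $\cX^N$ into regions $U_i$. For $x\in U_i$ we put
$$\htheta(x)=a_i \qquad\mbox{and}\qquad p(x)=q_i f_N(x|a_i).$$
The expected message length is $I_1=-\E\log p(X)$. Subtracting the entropy of $r$, which does not depend on the code, leaves the \emph{redundancy}
$$\Delta=\E\log\frac{r(X)}{p(X)}\in[0,\infty].$$
We call $\htheta$ an \emph{SMML estimator} if $\Delta$ is finite and minimal among all two-part codes. As in \cite{wallace}, the number of regions is part of the optimization. We call $\htheta$ an \emph{$\eta$-SMML estimator} if $\Delta$ is finite and within $\eta\ge0$ of its infimum. Our main theorem applies to these too, so it does not depend on the infimum being attained. The assertions need not lie in the support of the prior.

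\begin{remark}\label{R:normal}
For the normal family, likelihood ratios depend only on the sample mean. After multiplying parameters by $\sqrt N$, a sample of size $N$ is therefore equivalent to one observation $X\sim N_d(\theta,I)$, and conversely. The SMML problem is then Lagrangian entropy-constrained quantization with squared error, for which a minimizer exists \cite{gyorgy}.
\end{remark}

\section{Deformations of the code}
\label{S:deform}

The deformations in \cite{dowty} move the boundary between two regions. Here we instead insert a second list of assertions and let them capture the data which they explain better. The resulting inequality resembles the competitive optimality of Bell and Cover \cite{bell}.

\begin{lemma}\label{L:insert}
Let $b_j\in\Theta$ and $p_j>0$ be a countable list, and put $M(x)=\sup_j p_jf_N(x|b_j)$. Then every $\eta$-SMML estimator satisfies
$$\E\log^+\frac{M(X)}{p(X)}\le\sum_jp_j+\eta .$$
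\end{lemma}

\begin{proof}
By monotone convergence we may assume the list is finite. Let $P=\sum_jp_j$. Form a code with assertions $a_i$ and $b_j$, having coding probabilities $q_i/(1+P)$ and $p_j/(1+P)$. Assign $x$ to a maximizing $b_j$ if $M(x)>p(x)$, and to its old assertion otherwise. The new redundancy is $\Delta+\log(1+P)-\E\log^+(M/p)$, and it must be at least $\Delta-\eta$.
\end{proof}

The next lemma compares a localized mixture with a single member of the family. Their log-likelihood ratio fluctuates little if that member is close to the mixture, and it is widely spread if the member is far away.

\begin{lemma}\label{L:ratio}
Let the family be of type (E) or (B) and put $K=8\kappa^4$. Let $\nu$ be a non-zero finite measure on $B(c,\varepsilon)$, where $c\in\Theta$ and $\varepsilon>0$. For $a\in\Theta$ and a sample of size $m$, let
$$\Lambda_a(x)=\int \frac{f_m(x|\theta)}{f_m(x|a)}\,\nu(d\theta).$$
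Then
\begin{equation}\label{E:conc}
\Var_c(\log\Lambda_c)\le K^2m\varepsilon^2 .
\end{equation}
If $\|a-c\|\ge K\varepsilon$ then, for every $z>0$,
\begin{equation}\label{E:anti}
\E_a\big[\Lambda_a\one\{\Lambda_a\le z\}\big]\le\frac{Kz}{\sqrt m\,\|a-c\|}.
\end{equation}
\end{lemma}

\begin{proof}
This is given in Appendix \ref{S:proofs}.
\end{proof}

\section{The error of an SMML estimator}
\label{S:main}

In the following theorem, the estimator is built from the prior $\pi$ while the true parameter may be drawn from a component $\pi_0$ of $\pi$. The basic case is $\pi_0=\pi$, $w=1$, $\eta=0$ and $m=\lceil N/2\rceil$.

\begin{theorem}\label{T:main}
Let the family be of type (E) or (B), let $\pi$ be any prior and let $\htheta$ be an $\eta$-SMML estimator for $N$ observations. Let $\pi_0$ be a probability measure with $w\pi_0\le\pi$ for some $w>0$, and let $\Pp_0$ denote probability when $\theta\sim\pi_0$. Let $1\le m\le N$ and let $T$ be any $\Theta$-valued estimator based on the first $N-m$ observations. Then for all $\varepsilon\ge N^{-1/2}$ and $t>1/w$,
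$$\Pp_0\Big(\|\htheta-\theta\|>t\,\varepsilon\sqrt{N/m}\Big)\le
\Pp_0\big(\|T-\theta\|>\varepsilon\big)+\frac{C}{(wt)^{1/5}}+\frac{5\eta}{w\log(wt)},$$
where $C$ depends only on $\kappa$.
\end{theorem}

The idea is that an assertion at distance $\rho$ from the truth wastes about $\log(\rho\sqrt m)$ nats, while a random code made of accurate assertions wastes only about $\log(\varepsilon\sqrt N)$ nats. The two logarithms have the same coefficient, so optimality forces $\rho\sqrt m$ to be at most of order $\varepsilon\sqrt N$. These terms are analogues of the $\frac12\log n$ redundancy of lossy source codes with block length $n$ \cite{zyw}. The random code is a variant of the Poisson construction of Li and El Gamal \cite{li}. The sample is split only in the proof; the SMML estimator uses all of it.

\begin{proof}
Take $K$ from Lemma \ref{L:ratio} and put
$$C=13K^2,\qquad \alpha=(wt)^{-1/5},\qquad \sigma=\varepsilon\sqrt N,\qquad
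\rho=\frac{t\sigma}{2\sqrt m},\qquad J=\frac{2K\sigma}{\sqrt\alpha}.$$
There is nothing to prove unless $C\alpha<1$. So we may assume $\alpha<1/e$ and $t\ge2K$, which gives $\rho\ge K\varepsilon$. Also $J\ge2$, since $\sigma\ge1$.

Let $r_0(x)$, $r_b(x)$ and $r_*(x)$ be the integrals of $f_N(x|\theta)\,\pi_0(d\theta)$ over $\Theta$, over $B(b,2\varepsilon)$ and over $B(T(x),\varepsilon)$, respectively. Then $r_*$ is the density of $X$ on the event $\|T-\theta\|\le\varepsilon$, and
\begin{equation}\label{E:nest}
r_*(x)\le r_b(x)\le r_0(x)\qquad\mbox{whenever } \|b-T(x)\|\le\varepsilon .
\end{equation}
Since $\Theta$ is separable, $B(b,2\varepsilon)$ has positive $\pi_0$-measure for $\pi_0$-almost all $b$. For these $b$ define
$$\ell(x,b)=\log\frac{f_N(x|b)}{r_b(x)}\qquad\mbox{and}\qquad \bar\ell(b)=\E_b\,\ell(X,b).$$
By (\ref{E:conc}), $\bar\ell(b)$ is finite and $\Var_b\,\ell(X,b)\le4K^2\sigma^2$. Call the pair $(x,b)$ \emph{good} if $\|b-T(x)\|\le\varepsilon$ and $|\ell(x,b)-\bar\ell(b)|\le J$. Chebyshev's inequality gives
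\begin{equation}\label{E:good}
\Pp_0\big((X,\theta)\mbox{ is not good}\big)\le\Pp_0(\|T-\theta\|>\varepsilon)+\alpha .
\end{equation}

Independently of $(X,\theta)$, let $(b_j,y_j)$ be the points of a Poisson process on $\Theta\times\R$ with the $\sigma$-finite intensity
$$\alpha^{-1}e^y\,\one\{|y-\bar\ell(b)|\le J+1\}\,\pi_0(db)\,dy .$$
Put $M(x)=\sup_je^{-y_j}f_N(x|b_j)$, with $M=0$ if there are no points. From now on $\Pp_0$ and its expectation $\E_0$ include this extra randomness.

\emph{Claim 1: The probability that $(X,\theta)$ is good and $M(X)<r_*(X)$ is at most $\alpha$.}
Fix $x$ and let $\gamma(x)$ be the posterior probability, under $\pi_0$, that $(x,\theta)$ is good. Consider the points $(b,y)$ of the process for which $(x,b)$ is good and $\ell(x,b)-1\le y\le\ell(x,b)$. Any such point gives $M(x)\ge r_b(x)\ge r_*(x)$, by (\ref{E:nest}). Their number is Poisson, with mean
$$\frac{1-e^{-1}}{\alpha}\int_{\{b\,:\,(x,b)\ \mathrm{good}\}}\frac{f_N(x|b)}{r_b(x)}\,\pi_0(db)\ \ge\ \frac{\gamma(x)}{2\alpha},$$
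again by (\ref{E:nest}). So the probability in the claim is at most $\E_0[\gamma(X)e^{-\gamma(X)/(2\alpha)}]\le2\alpha/e\le\alpha$.

\emph{Claim 2: If $z=6K\sigma\alpha^{-7/2}/w$ then $\Pp_0(M(X)>zp(X))\le\alpha+5\eta/(w\log(wt))$.}
The expected value of $\sum_je^{-y_j}$ is $2(J+1)/\alpha\le6K\sigma\alpha^{-3/2}$. So the weights $p_j=e^{-y_j}/(\alpha z)$ have expected sum at most $w\alpha$. Apply Lemma \ref{L:insert} with these weights to each realization of the process, and then average. Since $wr_0\le r$, we obtain
$$w\,\E_0\log^+\frac{M(X)}{\alpha z\,p(X)}\le w\alpha+\eta .$$
When $M>zp$ the logarithm exceeds $\log(1/\alpha)=\frac15\log(wt)\ge1$. Markov's inequality now proves the claim.

\emph{Claim 3: The probability that $\|T-\theta\|\le\varepsilon$, $r_*(X)\le zp(X)$ and $\|\htheta-T\|\ge\rho$ all hold is at most $12K^2\alpha$.}
Write $x=(x',x'')$, where $x''$ consists of the last $m$ observations, so that $T$ is a function of $x'$. The probability in question is at most
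\begin{equation}\label{E:sum}
\sum_i\int\one\{\|a_i-T(x')\|\ge\rho\}\left(\int r_*(x)\,\one\{r_*(x)\le zq_if_N(x|a_i)\}\,dx''\right)dx' .
\end{equation}
Fix $i$ and $x'$. As a function of $x''$, the ratio $r_*(x)/(q_if_N(x|a_i))$ is the function $\Lambda_{a_i}$ of Lemma \ref{L:ratio} for the measure
$$\nu(d\theta)=\frac{f_{N-m}(x'|\theta)}{q_if_{N-m}(x'|a_i)}\,\pi_0(d\theta)\qquad\mbox{on }B(T(x'),\varepsilon).$$
This measure is finite for almost all $x'$, and the inner integral vanishes if it is zero. If $\|a_i-T(x')\|\ge\rho$ then (\ref{E:anti}) bounds the inner integral by $q_if_{N-m}(x'|a_i)Kz/(\rho\sqrt m)$. Integrating over $x'$ and using $\sum_iq_i\le1$, we find that (\ref{E:sum}) is at most
$$\frac{Kz}{\rho\sqrt m}=\frac{12K^2\alpha^{-7/2}}{wt}=12K^2\alpha^{3/2},$$
which proves the claim.

Suppose finally that $(X,\theta)$ is good and that none of the events in the three claims occurs. Then $r_*(X)\le M(X)\le zp(X)$, so $\|\htheta-T\|<\rho$. Hence $\|\htheta-\theta\|<\rho+\varepsilon\le2\rho=t\varepsilon\sqrt{N/m}$. Adding (\ref{E:good}) to the bounds in the claims proves the theorem, because $3+12K^2\le C$.
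\end{proof}

Theorem \ref{T:main} has no hypothesis about prior mass, metric entropy or smoothness. Any rate which can be proved for any estimator therefore passes to the SMML estimator.

\begin{corol}\label{C:rates}
Fix a family of type (E) or (B), a prior $\pi$ and $\eta\ge0$. Let $\htheta_N$ be an $\eta$-SMML estimator for $N$ observations.
\begin{enumerate}
\item[(a)] If $\theta\sim\pi$ then $\|\htheta_N-\theta\|\to0$ in probability.
\item[(b)] Let $\pi(\Theta_0)>0$ and $\varepsilon_N\ge N^{-1/2}$. Suppose that some $\Theta$-valued estimators $T_N$ satisfy $\|T_N-\theta\|=O_P(\varepsilon_N)$ at $\pi$-almost every $\theta\in\Theta_0$. If $\theta$ is drawn from $\pi$ conditioned on $\Theta_0$, then $\|\htheta_N-\theta\|=O_P(\varepsilon_{\lfloor N/2\rfloor})$.
\end{enumerate}
\end{corol}

\begin{proof}
For (b), take $\pi_0=\pi(\cdot|\Theta_0)$ and $w=\pi(\Theta_0)$. By dominated convergence, $\sup_N\Pp_0(\|T_N-\theta\|>A\varepsilon_N)\to0$ as $A\to\infty$. Apply Theorem \ref{T:main} with $m=\lceil N/2\rceil$ and $\varepsilon=A\varepsilon_{\lfloor N/2\rfloor}$, and let $A$ and $t$ be large.

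For (a), Doob's theorem \cite{doob} says that an identifiable parameter in a standard Borel space is almost surely a measurable function of the infinite sample. So there are estimators $T_N\to\theta$ in probability, and hence numbers $\varepsilon_N\to0$ with $\varepsilon_N\ge N^{-1/2}$ and $\Pp(\|T_N-\theta\|>\varepsilon_N)\to0$. Apply the theorem as before, with $\pi_0=\pi$ and $t\to\infty$ slowly.
\end{proof}

\begin{remark}
Let $\Theta$ consist of all PDFs on $[0,1]^k$ with values in $[1/2,2]$. The minimax rate over a H\"older ball of smoothness $\beta$ in $\Theta$ is $N^{-\beta/(2\beta+k)}$ \cite{yang}. By Corollary \ref{C:rates}, one sequence of SMML estimators attains this rate on every such ball of positive prior probability, for all $\beta>0$ at once. Similarly, for the normal family and any prior on vectors with at most $s\ge1$ non-zero coordinates, Theorem \ref{T:main} gives $\|\htheta-\theta\|^2=O_P(s\log(ed/s)/N)$, uniformly in $s$, $d$ and the prior. In neither case are the assertions required to be smooth or sparse.
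\end{remark}

\begin{remark}
Theorem \ref{T:main} is a bound in probability, with $\theta$ drawn from the prior or from a component of it. It makes no claim about a fixed parameter of prior probability zero, and it does not give a matching bound on the mean squared error. We have not tried to optimize the exponent $1/5$.
\end{remark}

\section{An inequality obtained from the second variation}
\label{S:second}

For the normal-normal model, whose two-dimensional case was computed in \cite{dowty}, the mean squared error can be found as well. Following the idea of \cite[\S5]{dowty}, we use the fact that the second variation of $I_1$ is non-negative. Our deformation is a small rotation of the data towards independent noise.

\begin{theorem}\label{T:normal}
Let $X\sim N_d(\theta,I)$ and let the coordinates $\theta_k\sim N(0,\tau_k^2)$ be independent, so that the Bayes risk is $b=\sum_k\tau_k^2/(1+\tau_k^2)$. Then the coordinates of an SMML estimator satisfy $\E\htheta_k^2\le\tau_k^2$. Also, for every integer $J\ge0$,
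\begin{equation}\label{E:twice}
\left|\,\E\|\htheta-\theta\|^2-2b\,\right|\le2\sqrt{J\Delta}+4\Delta+\sum_{k>J}\tau_k^2 .
\end{equation}
\end{theorem}

\begin{proof}
At the optimum, $q_i=\Pp(X\in U_i)$ and $a_i=\E[X\mid X\in U_i]$, as in \cite[Lemma 1]{dowty}. So if $i(X)$ is the index of the region containing $X$ and $H$ denotes entropy, then
$$I_1=H(i(X))+\tfrac12\E\|X-\htheta\|^2+\tfrac d2\log2\pi .$$
Fix $k$ and put $v=1+\tau_k^2$ and $s=\E\htheta_k^2=\E[\htheta_kX_k]$. To show $s\le\tau_k^2$ we may assume $s>0$.

Let $Z\sim N(0,v)$ be independent of $X$. For $0<\epsilon<1$, obtain $\tilde X$ from $X$ by replacing $X_k$ with $\sqrt{1-\epsilon}\,X_k+\sqrt\epsilon\,Z$. Then $\tilde X$ has PDF $r$, and $\tilde a=\htheta(\tilde X)$ satisfies
$$\E[\tilde a_kX_k]=s\sqrt{1-\epsilon}\qquad\mbox{and}\qquad\E[\tilde a_kZ]=s\sqrt\epsilon .$$
For each value of $Z$ we define a code for $X$. Its regions are given by $i(\tilde X)$, and its coding probabilities are their conditional probabilities given $Z$. Its assertion is $\tilde a$, with the $k$th coordinate replaced by the best linear predictor of $X_k$ from $(\tilde a_k,Z)$.

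On average over $Z$, the squared error in coordinate $k$ changes from $v-s$ to $v-s(1-\epsilon)/(1-\epsilon s/v)$, and the other coordinates are unaffected. The entropy term decreases by the mutual information between $i(\tilde X)$ and $Z$. This is at least $-\frac12\log(1-\epsilon s/v)$, because $\E(Z-\sqrt\epsilon\,\tilde a_k)^2=v-\epsilon s$ and normal laws maximize entropy for a given variance. Optimality therefore gives
$$0\le\log\Big(1-\frac{\epsilon s}v\Big)+s-\frac{s(1-\epsilon)}{1-\epsilon s/v}=\frac{\epsilon s(\tau_k^2-s)}{v}+O(\epsilon^2),$$
so $s\le\tau_k^2$.

Now put $\delta_k=\tau_k^2-\E\htheta_k^2\in[0,\tau_k^2]$. Since $\E[\theta_k|X]=\tau_k^2X_k/(1+\tau_k^2)$, expanding the square gives
$$\E\|\htheta-\theta\|^2-2b=\sum_k\delta_k\,\frac{\tau_k^2-1}{\tau_k^2+1}.$$
It remains to bound $S=\sum_{k\le J}\delta_k$. We have $\E(X_k-\htheta_k)^2=1+\delta_k$, and $H(i(X))$ is the differential entropy of $X$ minus its conditional differential entropy given $i(X)$. The same maximum entropy property gives
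$$\Delta\ge\frac12\sum_k\big(\delta_k-\log(1+\delta_k)\big)\ge\frac14\sum_k\frac{\delta_k^2}{1+\delta_k}.$$
By the Cauchy--Schwarz inequality $S^2\le4\Delta(J+S)$, so $S\le2\sqrt{J\Delta}+4\Delta$.
\end{proof}

\begin{corol}
Fix $\beta>0$ and let $\tau_k^2=Nk^{-1-2\beta}$, which corresponds to $N$ observations and a normal prior of smoothness $\beta$. Then the SMML risk is $(2+o(1))b$ as $N\to\infty$, uniformly in $d\ge N$.
\end{corol}

\begin{proof}
Let $\mathcal I\le\frac12\sum_k\tau_k^2=O(N)$ be the mutual information between $X$ and $\theta$. The strong functional representation lemma \cite{li} realizes $\theta$ as a function of $(X,Z)$, where $Z$ is independent of $X$ and $H(\theta|Z)\le\mathcal I+\log(1+\mathcal I)+O(1)$. Each value of $Z$ gives a two-part code, and the average redundancy of these codes is $H(\theta|Z)-\mathcal I$. So $\Delta=O(\log N)$. Since $b$ is of order $N^{1/(1+2\beta)}$, the right-hand side of (\ref{E:twice}) is $o(b)$ when $J=\lceil b^{3/2}\rceil$.
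\end{proof}

\section{Constructing unfavourable examples}
\label{S:examples}

The last section might suggest that an SMML estimator is always within a constant factor of the Bayes estimator for the same sample. We now show that this is false, and that the factor $\sqrt{N/m}$ in Theorem \ref{T:main} has the correct order.

\begin{theorem}\label{T:sharp}
Consider the normal family with $\Theta=\R^d$, and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] There is a constant $A=A(\delta)$ so that, whenever $N/m\ge A$, there are a dimension and a prior with the following properties. Some estimator $T$ based on $N-m$ observations has $\Pp(\|T-\theta\|>A/\sqrt N)\le\delta$, but every SMML estimator based on $N$ observations has $\Pp(\|\htheta-\theta\|\ge1/\sqrt m)\ge1-\delta$.
\item[(b)] Let $N=1$. For arbitrarily large $b$ there are a dimension and a prior with Bayes risk at most $b$, for which every SMML estimator has $\Pp(\|\htheta-\theta\|^2\ge b^{1+1/400})\ge1-\delta$.
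\end{enumerate}
\end{theorem}

In the example, one part of the data narrows the parameter down to a few candidates which are far apart. A second part carries a faint tag that identifies the right one. The posterior makes use of the tag, but a two-part code cannot do so profitably.

\begin{proof}
Rescale as in Remark \ref{R:normal}, and put $\rho^2=N/m$ in case (a). The whole sample becomes $X\sim N_d(\theta,I)$ and the first $N-m$ observations become $Y\sim N_d(\theta,\sigma^2I)$, where $\sigma^2=\rho^2/(\rho^2-1)$. In case (b), $\rho$ is chosen below and $Y$ is obtained by adding noise to $X$.

We choose large constants $g$, $\lambda$ and $R$, in that order and depending only on $\delta$, and allow any $\rho\ge R$. Let $\phi$ be the standard normal PDF and put
$$n=\lceil\lambda\rho/\phi(\rho)\rceil\qquad\mbox{and}\qquad k=\lceil R^4\log R\rceil .$$
Let $\R^d$ be the product of $\R^n$ and one block $\R^k$ for each $s\in\{\pm1\}^n$. Let $\mu_s$ equal $\rho s$ on $\R^n$ and $0$ on the blocks. The prior is the law of $\theta=\mu_s+\xi$, where $s$ is uniform and $\xi$ has independent $N(0,R^{-2})$ coordinates on block $s$ and vanishes elsewhere. Given $s$, the PDF of $X$ is $f_sV_s$, where $f_s=f(\cdot|\mu_s)$ and
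$$V_s(x)=\E\big[\exp(\xi\cdot x-\|\xi\|^2/2)\mid s\big]$$
depends only on block $s$. The PDF of $Y$ factorizes in the same way, as $\tilde f_s\tilde V_s$.

Let $L_j=2\rho s_jY_j/\sigma^2$ be the log-likelihood ratio in favour of the true $j$th sign. The $L_j$ are independent, with PDF
\begin{equation}\label{E:llr}
\frac{\phi(\gamma)}{2\gamma}\exp\Big(\frac l2-\frac{l^2}{8\gamma^2}\Big),\qquad\mbox{where }\gamma^2=\rho^2/\sigma^2=\rho^2-1 .
\end{equation}
The same formula holds for $X$, with $\gamma=\rho$. For $\rho$ large we have $n\phi(\gamma)/\gamma\le2\lambda$.

\emph{Claim 1: If $s'$ is drawn from the posterior of $s$ given $Y$, then $\Pp(s'\ne s)\le e^{6\lambda}R^{-1/40}$.}
We use Gallager's method \cite{gallager}. Given $s$ and $Y$, the probability that $s'\ne s$ is at most the fourth root of
$$\sum_{u\ne s}\frac{\tilde f_u\tilde V_u}{\tilde f_s\tilde V_s}.$$
Given $s$, each $\tilde V_u$ with $u\ne s$ has mean $1$, and these variables are independent of the first $n$ coordinates and of block $s$. So by Jensen's inequality,
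$$\Pp(s'\ne s)\le\Big(\E(1+e^{-L_1})^{1/4}\Big)^n\;\E\tilde V_s^{-1/4}.$$
Since $(1+e^{-l})^{1/4}\le1+\min(e^{-l},e^{-l/4})$, formula (\ref{E:llr}) bounds the first factor by $(1+3\phi(\gamma)/\gamma)^n\le e^{6\lambda}$. Next, $\E\tilde V_s^{-1/2}$ is the Hellinger affinity of two centred normal laws on $\R^k$ whose variances have ratio $1+x$, where $x=(\sigma R)^{-2}$. It equals $(1-x^2/(2+x)^2)^{k/4}$, which is at most $R^{-1/20}$ for large $R$. The Cauchy--Schwarz inequality now proves the claim.

\emph{Claim 2: Every SMML estimator has $\Pp(\|\htheta-\theta\|<\rho)\le\delta$.}
Consider the three conditions
\begin{equation}\label{E:three}
p(X)\ge e^{-g}\,2^{-n}\max_uf_u(X),\qquad \max_uf_u(X)\ge e^{2g}f_s(X),\qquad V_s(X)\le R .
\end{equation}
The first fails with probability at most $e^{1-g}$, by Lemma \ref{L:insert} applied to the assertions $\mu_u$ with weights $e^{1-g}2^{-n}$. The second holds if some sign has log-likelihood ratio in $[-2g-1,-2g]$. By (\ref{E:llr}), each sign does so with probability at least $e^{-g}\phi(\rho)/(4\rho)$ when $\rho$ is large. So the second fails with probability at most $\exp(-\lambda e^{-g}/4)$. The third fails with probability at most $2/\sqrt R$, because $\E V_s(X)=(1-R^{-4})^{-k/2}\le2\sqrt R$.

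Let $s(i)$ be the vector of signs of the first $n$ coordinates of $a_i$, counting $0$ as positive, and put $\Gamma_i=2^{-n}f_{s(i)}/(q_if(\cdot|a_i))$. If $X\in U_i$ and $\|\htheta-\theta\|<\rho$ then $s=s(i)$. If (\ref{E:three}) also holds then $\Gamma_i(X)\le e^{-g}$. So the probability that $\|\htheta-\theta\|<\rho$ and (\ref{E:three}) both hold is at most
\begin{equation}\label{E:near}
\sum_iq_i\,\E_{a_i}\big[\Gamma_i\one\{\Gamma_i\le e^{-g}\}\min(V_{s(i)},R)\big].
\end{equation}
Put $D_i=\|a_i-\mu_{s(i)}\|$. If $D_i\le R$ then $\E_{a_i}V_{s(i)}\le\exp(D_i^2/(2R^2))\le2$. If $D_i>R$ then $\log\Gamma_i$ is normal under $a_i$ with standard deviation $D_i$, so its PDF is at most $1/R$ and $\E_{a_i}[\Gamma_i\one\{\Gamma_i\le e^{-g}\}]\le e^{-g}/R$. In either case the expectation in (\ref{E:near}) is at most $2e^{-g}$. Hence
$$\Pp(\|\htheta-\theta\|<\rho)\le(e+2)e^{-g}+\exp(-\lambda e^{-g}/4)+2/\sqrt R,$$
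which is at most $\delta$ if $g$, then $\lambda$, then $R$ is large enough.

To prove (a), let $T=\mu_{\hat s}$, where $\hat s$ is the posterior mode given $Y$. The mode errs no more often than $s'$ does, and $\E\|\xi\|^2=k/R^2$. So Claim 1 gives $\Pp(\|T-\theta\|>R^2)\le e^{6\lambda}R^{-1/40}+k/R^6$, which is at most $\delta$ for large $R$. Taking $A=R^2$ and undoing the rescaling proves (a).

To prove (b), keep $g$ and $\lambda$ fixed, put $\rho=R^2$ and let $R\to\infty$. Each of $s$ and $s'$ differs from the signs of $(Y_1,\ldots,Y_n)$ in a binomial number of places, with mean at most $2\lambda$. So the Hamming distance $D$ between $s$ and $s'$ has a bounded second moment. By Claim 1 and the Cauchy--Schwarz inequality, $\E D=O(R^{-1/80})$. The Bayes risk is therefore at most
$$\E\|\mu_{s'}-\theta\|^2=k/R^2+4\rho^2\,\E D=O(R^{4-1/80}).$$
By Claim 2, $\|\htheta-\theta\|^2\ge R^4$ with probability at least $1-\delta$. Since $(4-\frac1{80})(1+\frac1{400})<4$, this proves (b).
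\end{proof}

Theorem \ref{T:main} allows the error of an $\eta$-SMML estimator to grow exponentially with $\eta$, and this too is unavoidable. Let $X\sim N_d(\theta,I)$ and let the prior be the point mass at $0$, so the optimal redundancy is $0$. Let $U_i$ be the set where the $i$th coordinate is largest, let $q_i=1/d$ and let $a_i$ be the centre of mass of $U_i$ under $r$. By symmetry $\|a_i\|^2=(\E\max_jX_j)^2\,d/(d-1)$, which is $2\log d-\log\log d+O(1)$ by the classical expansion of the expected normal maximum \cite[\S28.6]{cramer}. Hence
$$\Delta=\log d-\tfrac12\|a_i\|^2=\log\|a_i\|+O(1),$$
so the error of this estimator is of order $e^\Delta$.

With $N$ observations this error becomes $e^\Delta/\sqrt N$. So when $d$ is unrestricted, a code which is only $\frac12\log N$ nats longer than optimal can have an error bounded away from $0$. This code also satisfies the three fixed-point conditions which define a `likely' SMML estimator in \cite[\S6]{dowty}. Those conditions alone therefore do not imply the conclusion of Theorem \ref{T:main}.

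\section{Summary}
\label{S:summary}

We bounded the error of SMML estimators by comparing the logarithmic cost of a distant assertion with the cost of inserting a random list of accurate ones. For families of types (E) and (B), and for every prior, this showed that an SMML estimator is within a factor of order $\sqrt{N/m}$, in probability, of any estimator that omits $m$ of the $N$ observations. Consistency and adaptive optimal rates followed. A second variation showed that the risk is asymptotically twice the Bayes risk for normal smoothness priors. Lastly, examples showed that the factor $\sqrt{N/m}$ is sharp, that no constant multiple of the Bayes risk bounds the SMML risk for all priors, and that the guarantee can be lost by a code which is logarithmically longer than optimal.

\appendix
\section{Proof of the technical lemma}
\label{S:proofs}

We use the Efron--Stein inequality \cite[Theorem 3.1]{blm}. It says that the variance of a function of independent variables is at most the sum over $j$ of its expected conditional variance given all variables but the $j$th.

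\begin{proof}[Proof of Lemma \ref{L:ratio}]
In (\ref{E:anti}) we may take $z=1$, by rescaling $\nu$. Put $\rho=\|a-c\|$, $v=\log\Lambda_a$ and $W(v)=e^v/(1+e^v)$. Then $0\le W\le1$ and
$$\Lambda_a\one\{\Lambda_a\le1\}\le4W'(v).$$
For each type of family we will find a function $g$ on $\cX$ and constants $G,\zeta>0$ with
\begin{equation}\label{E:score}
\E_ag(X_j)=0,\qquad\E_ag(X_j)^2\le G^2,\qquad\E_a[g(X_j)W(v)]\ge\zeta\rho\,\E_aW'(v)
\end{equation}
for $j=1,\ldots,m$. Summing over $j$ and using the Cauchy--Schwarz inequality gives $m\zeta\rho\,\E_aW'(v)\le G\sqrt m$. So (\ref{E:anti}) will follow provided $4G/\zeta\le K$.

\emph{Type (E).} With $S=X_1+\cdots+X_m$ we have
$$\Lambda_a=\int\exp\big((\theta-a)\cdot S-m\psi(\theta)+m\psi(a)\big)\,\nu(d\theta).$$
This has finite mean under $a$, so it is finite for some $S$. Since $\nu$ has bounded support, it is then finite and smooth for all $S\in\R^d$. The gradient of $v$ with respect to $S$ is a weighted average of the vectors $\theta-a$, so it lies within $\varepsilon$ of $c-a$.

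When $a=c$, it follows that $v$ is $\varepsilon$-Lipschitz in each observation. Each conditional variance is thus at most $\kappa\varepsilon^2$, and (\ref{E:conc}) follows from the Efron--Stein inequality.

When $\rho\ge K\varepsilon$, put $e=(c-a)/\rho$, so that $\partial_ev\ge\rho-\varepsilon\ge\rho/2$ everywhere. Let $g=-\partial_ef(\cdot|a)/f(\cdot|a)$. The PDF $f(\cdot|a)$ has an integrable weak gradient, and $W(v)$ is bounded with a bounded gradient. So integration by parts in $x_j$ gives $\E_ag(X_j)=0$ and
$$\E_a[g(X_j)W(v)]=\E_a[W'(v)\,\partial_ev]\ge\tfrac12\rho\,\E_aW'(v).$$
Thus (\ref{E:score}) holds with $G=\sqrt\kappa$ and $\zeta=1/2$.

\emph{Type (B).} Write $f_a=f(\cdot|a)$ and $f_c=f(\cdot|c)$. If $p_1$ and $p_2$ are PDFs whose ratios to $f_a$ lie in $[1/\kappa,\kappa]$, then factorizing $p_1-p_2$ as a difference of squares gives
\begin{equation}\label{E:chi}
\frac4\kappa\int(\sqrt{p_1}-\sqrt{p_2})^2\le\int\frac{(p_1-p_2)^2}{f_a}\le4\kappa\int(\sqrt{p_1}-\sqrt{p_2})^2 .
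\end{equation}
Fix all observations except $X_j$, and let $\E^j$ denote expectation over $X_j\sim f_a$. Then
$$e^v=e^{v_0}\,\bar f(X_j)/f_a(X_j),$$
where $v_0$ is a constant and the PDF $\bar f$ is a mixture of the PDFs in $B(c,\varepsilon)$. So $\bar f/f_a$ lies in $[1/\kappa,\kappa]$. Also, $\bar f$ is within Hellinger distance $\varepsilon$ of $f_c$, because the squared Hellinger distance is convex.

When $a=c$, the conditional variance of $v$ is at most
$$\E^j\log^2(\bar f/f_c)\le\kappa^2\,\E^j(\bar f/f_c-1)^2\le4\kappa^3\varepsilon^2,$$
by (\ref{E:chi}). So (\ref{E:conc}) again follows from the Efron--Stein inequality.

When $\rho\ge K\varepsilon$, put $g=(f_c/f_a-1)/\rho$ and $u=(\bar f-f_c)/f_a$. Then $\E^jg=0$, and (\ref{E:chi}) gives $4/\kappa\le\E^jg^2\le4\kappa$ and $\E^ju^2\le4\kappa\varepsilon^2$. Since $\bar f/f_a-1=\rho g+u$, we have the identity
$$W(v)-W(v_0)=W'(v_0)\,\omega\,(\rho g+u),\qquad\mbox{where }\omega=\frac{1+e^{v_0}}{1+e^v}\in[1/\kappa,\kappa].$$
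Multiplying by $g$ and using the Cauchy--Schwarz inequality on the term containing $u$ gives
$$\E^j[gW(v)]\ge W'(v_0)\Big(\frac{4\rho}{\kappa^2}-4\kappa^2\varepsilon\Big)\ge\frac{2\rho}{\kappa^2}W'(v_0).$$
Finally $W'(v)\le\kappa W'(v_0)$, because $|v-v_0|\le\log\kappa$ and $\log W'$ is $1$-Lipschitz. Averaging over the other observations gives (\ref{E:score}) with $G=2\sqrt\kappa$ and $\zeta=2/\kappa^3$. For both types $4G/\zeta\le8\kappa^4$, so the lemma is proved.
\end{proof}

\end{document}
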